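# Learning overcomplete sums of ridge functions: beyond the correlational barrier at every polynomial width

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider additive models $f_*(x)=M^{-1/2}\sum_{m=1}^M f_m(\langle x,v_m\rangle)$ on Gaussian inputs in $\mathbb R^d$, with unknown links of degree $q$ and a width $M$ that may be any power of $d$. We assume only that $|\langle v_m,v_{m'}\rangle|\le M^{-1/s}$ for a fixed $s$. The near-orthogonal setting of Oko, Song, Suzuki and Wu has $s=1$, and $d^\gamma\ge d$ random directions have $s=O(\gamma)$. Correlational algorithms need complexity $d^{\Omega(q)}$ for this class.

We give an algorithm with time and sample complexity $d^{O(\sqrt{sq})}$ for all links. For generic links, and for links whose Hermite coefficients share a sign, the complexity is $d^{O(s)}$. Random overcomplete networks with such links are therefore learned in time $M^{O(1)}$, with an exponent independent of the degree and the information exponent. The main tool is a new family of *truncated cumulants*, which remain approximately additive over tasks although the tasks are strongly dependent.

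We also prove statistical query lower bounds that need no label noise. Their exponent is $\tilde\Omega(s^{3/4}q^{1/4})$ for ridge functions. It is $\tilde\Omega(\sqrt{sq})$, matching the algorithm, when each task depends on $O(\log q)$ directions.

## 1 Introduction

We are given examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f_*(x)+\nu$, where

$$f_*(x)=\frac1{\sqrt M}\sum_{m=1}^M f_m(\langle x,v_m\rangle).\tag{1}$$

The unit vectors $v_m$ and the degree-$q$ links $f_m$ are unknown. The model has $O(Md)$ parameters, while polynomial regression fits about $d^q$.

Oko, Song, Suzuki and Wu [OSSW24] studied (1) for $M\lesssim\sqrt d$ directions with overlaps below $1/M$. If the links have information exponent $p$, they showed that SGD succeeds with $\tilde O(Md^{p-1})$ samples, and that correlational statistical query (CSQ) algorithms need about $Md^{p/2}$. Since $p$ may equal $q$, such algorithms improve on the exponent of polynomial regression by at most a constant factor. They also showed that the exponent of general statistical query (SQ) algorithms is unbounded as $q$ grows, without a rate. They left open the gap between these bounds and the effect of relaxing near-orthogonality.

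The second problem is most pressing for overcomplete networks, with $M\gg d$.

- **Tensor methods pay for the information exponent.** They tolerate $M\gg d$, but they estimate correlations between $y$ and Hermite polynomials, so the CSQ barrier applies.
- **Label transformations meet dependent tasks.** Powers of $y$ remove the CSQ barrier for a single polynomial task. With orthogonal directions, the other tasks act as independent noise. With $M\gg d$ they do not. Conditioning on $\langle x,v_1\rangle=t$ can change the variance of $\sum_{m>1}f_m$ by order $(M/d)t^2$, far more than the contribution of $f_1$.

This leads to two questions.

1. Can the correlational barrier be broken at every polynomial width, and for every choice of links?
2. How does the optimal exponent depend on the degree and on the diversity of the directions?

### 1.1 Our Contributions

We measure diversity by an integer $s\ge1$ such that all overlaps are at most $M^{-1/s}$.

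- In Section 3 we learn every model (1) in time $d^{O(\sqrt{sq})}$. To our knowledge, no exponent $o(q)$ was known even for $s=1$. For generic or sign-consistent links the time is $d^{O(s)}$. These include the Hermite links used in the CSQ lower bound.
- In Section 4 we prove SQ lower bounds for noiseless labels. They determine the exponent up to logarithmic factors for tasks of logarithmic rank, which our algorithm also covers. For rank-one tasks a polynomial gap remains.

| Tasks | Upper bound (Theorem 1) | SQ lower bound (Theorem 4) |
|---|---|---|
| Ridge, generic or sign-consistent links | $d^{O(s)}$ | |
| Ridge, arbitrary links | $d^{O(\sqrt{sq})}$ | $d^{\tilde\Omega(s^{3/4}q^{1/4})}$ |
| Non-degenerate, rank $\lceil\log(q/s)\rceil$ | $d^{O(\sqrt{sq})}$ | $d^{\tilde\Omega(\sqrt{sq})}$ |

*Table 1. Complexity for $s\le q$. The symbol $\tilde\Omega$ hides powers of $\log(q/s)$.*

### 1.2 Related Works

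**Label transformations.** Chen and Meka [CM20] learn non-degenerate polynomials of bounded rank from nearly linearly many samples. Generative exponents describe the complexity at bounded rank [DPLB24, DLB25, LM26]. Lee et al. [LOSW24] use powers of the label, with a bound on the power obtained by compactness.

Closest to our setting, Defilippis et al. [DKLM26] study wide additive models with even link $f$. They show that the message-passing threshold is governed by the least $k$ with $\mathbb E[f(z)^k(z^2-1)]\ne0$. Their limit takes $d\to\infty$ before $M\to\infty$, so the tasks are asymptotically independent.

**Wide networks.** Gradient training with orthogonal directions is analyzed in [RL24, RNWL25]. Tensor methods [JSA15, ATV21] handle overcomplete networks using moments that are linear in $y$. Our rounding step is a standard random contraction and flattening, in the spirit of Jennrich's algorithm and [BCMV14]. Using cumulants to separate independent sources is classical [Com94]. Our contribution is a substitute for dependent sources.

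**Statistical query lower bounds.** Superorthogonal polynomials, their topological existence proof, and their use in a task-swapping argument are due to [OSSW24]. We make their degree explicit and remove the label noise. We also borrow periodic hard functions [SVWX17], approximate pairwise independence [CGKM22], and the splitting method for limit theorems in total variation [BC16].

## 2 Problem Setting

**Notations.** For functions, $\|\cdot\|_p$ is the Gaussian $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. For matrices, $\|\cdot\|$ is the operator norm. We write $\Pi_j$ for the projection onto Hermite degree $j$, and define $\Pi_{\le j}$ and $\Pi_{>j}$ accordingly. The symmetric coefficient tensor of $\Pi_jg$ is $\Theta_j(g)$, normalized so that $\|\Theta_j(g)\|_F=\|\Pi_jg\|$.

Constants $C,c$ may depend on every fixed parameter, but not on $d$ or $M$. Constants $C_0,c_0$, and those in exponents of $d$ and $M$, are absolute. Time counts real arithmetic operations.

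### 2.1 Assumptions on Target Function

We allow tasks of rank $r$. Model (1) is the case $r=1$.

**Assumption 1 (Additive model).** We observe $x\sim\mathcal N(0,I_d)$ and $y=f_*(x)+\nu$, where

$$f_*=M^{-1/2}F,\qquad F(x)=\sum_{m=1}^Mf_m(V_m^\top x).$$

The noise $\nu\sim\mathcal N(0,\varsigma^2)$ is independent of $x$, and $\varsigma\ge0$ is unknown. Each $V_m\in\mathbb R^{d\times r}$ has orthonormal columns spanning a subspace $\mathcal V_m$. Each $f_m$ is a polynomial of degree at most $q$ with $\|f_m\|\le1$. Only when $r\ge2$, we also require $q\ge3$ and, for a fixed $\beta>0$,

$$\|\Theta_q(f_m)(u^{\otimes(q-3)},w,\cdot,\cdot)\|_F\ge\beta\quad\text{for all unit }u,w\in\mathbb R^r.\tag{2}$$

**Assumption 2 (Task diversity).** For a fixed integer $s\ge1$, we have $\|V_m^\top V_{m'}\|\le\mu:=M^{-1/s}$ whenever $m\ne m'$.

**Remark.**

- For $M=d^\gamma$ independent uniform subspaces, Assumption 2 holds with high probability with $s=\lceil3\gamma\rceil$.
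- Assumption 2 forces $M\le d^{2s}$. For unit $v_m\in\mathcal V_m$, the tensors $v_m^{\otimes2s}$ have a diagonally dominant Gram matrix, so they are linearly independent.
- Almost every link satisfies (2) for some $\beta>0$. For fixed $u,w$, the contraction maps onto the symmetric matrices, because its adjoint is multiplication by a nonzero polynomial. The bad tensors thus lie in a $2(r-1)$-parameter family of subspaces of codimension $r(r+1)/2>2(r-1)$.

## 3 Complexity of Learning with Truncated Cumulants

**Truncated cumulants.** Let $\mathcal B_k$ be the Bell polynomials, which express moments in terms of cumulants:

$$\sum_{k\ge0}\mathcal B_k(c_1,\dots,c_k)\frac{t^k}{k!}=\exp\Big(\sum_{k\ge1}c_k\frac{t^k}{k!}\Big).$$

Put $a=22s$. For a label $Z$, define functions of $x$ recursively by

$$\kappa_k[Z]=\mathbb E[Z^k\mid x]-\mathcal B_k\big(c_1[Z],\dots,c_{k-1}[Z],0\big),\qquad c_k[Z]=\Pi_{\le a}\kappa_k[Z].\tag{3}$$

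With $a=0$, the $c_k$ would be ordinary cumulants. With $a=22s$, they are polynomials that absorb the collective dependence of the tasks on $x$.

> **Algorithm 1.** Input: $M,q,r,s$ and an integer $K\ge2$.
>
> Set $L=60sK$, $\lambda=M^{-1/(2s)}$ and $\theta=M^{-27K}$. Every estimate below uses fresh samples and has accuracy $M^{-60K}$ in $L^2$ or Frobenius norm.
>
> **Phase I: low degrees.** Let $\hat F$ be an estimate of $\Pi_{\le L}F$.
>
> **Phase II: one task at a time.** If $q>L$, repeat at most $M$ times:
>
> 1. Put $Z=\sqrt My-\hat F(x)$. Estimate $\Pi_{\le L}\mathbb E[Z^k\mid x]$ for $k\le K$, and use (3) to obtain estimates $\hat\kappa_k$ of $\Pi_{\le L}\kappa_k[Z]$.
> 2. Choose $k\le K$ and $a<j\le L$ maximizing the score $M^{-13k}\lambda^j\|\Pi_j\hat\kappa_k\|$. If the score is below $\theta$, leave the loop.
> 3. Contract one slot of $\Theta_j(\hat\kappa_k)$ with a standard Gaussian vector. Flatten to size $d^b\times d^{j-1-b}$, where $b=\lfloor(j-1)/2\rfloor$. Reshape the top left singular vector to size $d\times d^{b-1}$, and let $u$ be the top left singular vector of that matrix.
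> 4. Estimate the matrix $N(u)$ formed by placing side by side the $d\times d^2$ flattenings of $\Theta_i(F)(u^{\otimes(i-3)},\cdot,\cdot,\cdot)$ for $L<i\le q$. Let $\hat P$ project onto its top $r$ left singular vectors.
> 5. Estimate $\Pi_{>L}\mathbb E[F\mid\hat Px]$ and add it to $\hat F$.
>
> **Output** $\hat f=M^{-1/2}\hat F$.

**Theorem 1.** *Under Assumptions 1 and 2, let $M$ exceed a constant depending on the fixed parameters. For a suitable $K$, Algorithm 1 returns $\hat f$ with $\|\hat f-f_*\|\le1/M$ with probability at least $1-C/M$. Its time and sample complexity are at most:*

*(a) $d^{O(\sqrt{sq})}$ for arbitrary links, if $s\le q$ and $r\le\sqrt{sq}$;*

*(b) $d^{O(s)}$, if $r=1$ and the nonzero Hermite coefficients of each $f_m$ have a common sign.*

*For every $p\le q$, bound (b) also holds when the links are multiples of one univariate polynomial with Hermite degrees in $[p,q]$, outside a null set of such polynomials. The constants then depend on that polynomial.*

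*In each case the algorithm can be run with statistical queries, whose number and inverse tolerance obey the same bound.*

- **Overcomplete networks.** For $M=d^\gamma\ge d$ random directions, (a) gives $d^{O(\sqrt{\gamma q})}$ and (b) gives $M^{O(1)}$.
- **Comparison with prior results.** The sign condition in (b) is the one under which [OSSW24] train a ReLU network with $\tilde O(Md^{p-1})$ samples. In their setting, (b) gives an absolute exponent for every $p$.
- **Form of the output.** The part of degree at most $L$ is returned as an unstructured polynomial. We never decompose a low-order overcomplete tensor, which is believed to be hard [MM19].

### 3.1 Outline of Theoretical Analysis

Theorem 1 follows from an algorithmic statement and an analytic one.

**Proposition 2.** *Let $K\ge2$, $L=60sK$, $\ell=24sK$ and $g_m=\Pi_{>L}f_m$. Suppose Assumptions 1 and 2 hold and, for a fixed $c>0$,*

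$$\|\Pi_\ell(g_m^K)\|\ge c\,\|g_m\|^K\quad\text{for all }m.\tag{4}$$

*Then the conclusions of Theorem 1 hold with complexity $d^{O(sK)}$.*

The $k$-th power of a sum of tasks contains about $M^k$ cross terms. Split each power of each task into the part explained by its $c_i$ and a remainder. By the defining identity of $\mathcal B_k$, the cross terms with no remainder factor are exactly those that (3) is designed to subtract.

Every other cross term contains a remainder of lower order. Multiplying by other tasks can lower the Hermite degree of that remainder only at the cost of powers of $\mu$. At the order where the suitably weighted remainders are largest, they therefore add up with small relative error. Their degree exceeds $22s$, where different tasks are almost orthogonal, so a spectral step isolates one task.

It remains to show that a moderate $K$ always satisfies (4).

**Proposition 3.** *Let $g$ be a polynomial of degree at most $q$ in $r\le L$ variables, with $\Pi_{\le L}g=0$. Let $K$ be even with $KL\ge C_0q$. Then for every even $2\le\ell\le L$,*

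$$\|\Pi_\ell(g^K)\|\ge c(L,r)\,\|g\|^K.$$

By Freud's inequality, $g$ oscillates at frequency $O(\sqrt{q/K})$ when measured in $L^K$. Near the origin, Hermite degrees above $L$ correspond to frequencies above $\sqrt L$. If $q/K\ll L$, the mass of $g^K$ must therefore lie far from the origin, where a low-degree Hermite polynomial detects it.

The proofs are in Appendix B.

## 4 Statistical Query Lower Bounds

An SQ learner adaptively chooses $Q$ functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$ and receives each $\mathbb E\phi(x,y)$ up to an adversarial error $\tau$. We measure its cost by $Q/\tau^2$.

**Theorem 4.** *Let $t=q/s\ge C_0$, and take either*

$$r=1,\quad\rho=c_0\,s\Big(\frac t{\log t}\Big)^{1/4},\qquad\text{or}\qquad r=\lceil\log t\rceil,\quad\rho=c_0\frac{\sqrt{sq}}{\log^2t}.$$

*There is a link $f$ of degree $q$ with $\|f\|=1$, satisfying (2) for some $\beta>0$, with the following property. Let $d$ be large, $M=\lfloor d^{s/3}\rfloor$ and $\varsigma\ge0$. Suppose an SQ learner attains error at most $1/2$, with probability at least $2/3$, on every target that has all links equal to $f$ and satisfies Assumption 2. Then $Q/\tau^2\ge d^\rho$.*

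Together with Theorem 1(a), this shows that the SQ exponent for tasks of logarithmic rank is $\tilde\Theta(\sqrt{sq})$. It rises from $\sqrt q$ for near-orthogonal tasks to the exponent $q$ of polynomial regression when $s\asymp q$.

### 4.1 Outline of Theoretical Analysis

Following [OSSW24], call a nonconstant polynomial $f$ **$(K,L)$-superorthogonal** if $\Pi_j(f^k)=0$ for all $1\le k\le K$ and $1\le j\le L$. For $K,L\ge2$ and $r\le L$, Proposition 3 shows that its degree is at least $c_0KL$. This is nearly attained in $O(\log K)$ variables.

**Proposition 5.** *Let $K\ge2$ and $L\ge1$. Suppose that*

$$q\ge C_0\,r(L+r)K^{1+8/r}\log^3K,\qquad\text{or that}\qquad r=1\ \text{ and }\ q\ge C_0LK^3\log K.$$

*Then every nonzero form of degree $q$ on $\mathbb R^r$ is the leading form of a $(K,L)$-superorthogonal polynomial.*

Superorthogonality makes the answer to each query almost independent of the directions.

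**Proposition 6.** *Let $f$ be $(K,L)$-superorthogonal. Let $V_1,\dots,V_M$ be independent and uniform, and put $f_V=M^{-1/2}\sum_mf(V_m^\top x)$. For large $d$ and $M$, every query $\phi$ satisfies*

$$\operatorname{Var}_V\big(\mathbb E_x\phi(x,f_V(x))\big)\le C\big(M^{-(K-1)/2}+d^{-(L+1)/2}\big).$$

In [OSSW24], the label noise supplies the smoothness needed to swap tasks. We fix two inputs and let the randomness of the directions supply it. The proofs are in Appendix C.

## 5 Conclusion and Future Directions

Non-correlational information remains usable at every polynomial width. For generic links it removes the dependence of the exponent on the information exponent. For arbitrary links it lowers the exponent from $q$ to $O(\sqrt{sq})$.

We have not determined the worst-case SQ exponent for rank-one tasks, which lies between $\tilde\Omega(s^{3/4}q^{1/4})$ and $O(\sqrt{sq})$. Univariate superorthogonal polynomials of degree $\tilde O(KL)$ would close this gap. We have not optimized the absolute constants or tracked the dependence of the other constants on $q$. It is also open whether gradient training can exploit truncated cumulants.

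## Appendix A. Preliminaries

The first three facts can be found in [Jan97, Chapters 3 and 5].

**Hermite tensors.** For a polynomial $g$ and a standard Gaussian vector $\xi$,

$$\Theta_j(g)=\frac{\mathbb E\nabla^jg}{\sqrt{j!}},\qquad\Pi_jg(z)=\frac1{j!}\,\mathbb E_\xi\big\langle\mathbb E\nabla^jg,(z+\mathrm i\xi)^{\otimes j}\big\rangle.\tag{A.1}$$

For an orthogonal projection $P$, conditional expectation given $Px$ acts on $\Theta_j$ as $P^{\otimes j}$. If $g$ and $g'$ depend only on $V^\top x$ and $V'^\top x$ respectively, then

$$|\langle\Pi_jg,\Pi_jg'\rangle|\le\|V^\top V'\|^j\,\|\Pi_jg\|\,\|\Pi_jg'\|.\tag{A.2}$$

**Hypercontractivity.** If $\deg g\le n$ and $p\ge2$, then $\|g\|_p\le(p-1)^{n/2}\|g\|$. Hence $\|\prod_ig_i\|\le C\prod_i\|g_i\|$ for boundedly many factors of bounded degree, in any dimension.

**Product formula.** A product of polynomials of pure Hermite degrees $j_1,\dots,j_n$ is a sum over partial matchings of their tensor slots, with no edge inside one factor. A matching with $e$ edges contributes a polynomial of pure degree $\sum_ij_i-2e$. Its tensor is a constant times the symmetrized contraction along those edges.

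**Freud's inequality** (see [EI18, Theorem 1 and equation (2)]). There is an absolute constant $C_F$ such that $\|g'\|_K\le C_F\sqrt{q/K}\,\|g\|_K$ for all $K\ge1$ and all univariate $g$ of degree at most $q$. By rotation invariance and Fubini's theorem, the same bound holds for unit directional derivatives in several variables.

**Classical inequalities.** For $\xi\sim\mathcal N(0,I_r)$, we have $\mathbb E|\xi|^n\le(n+r)^{n/2}$. Markov's inequality gives $\|G'\|_\infty\le n^2\|G\|_\infty$ on $[-1,1]$ for polynomials of degree at most $n$. Bernstein's inequality gives $\|G'\|_\infty\le\Omega\|G\|_\infty$ on $\mathbb R$ for trigonometric sums with frequencies in $[-\Omega,\Omega]$.

## Appendix B. Proof of the Learning Guarantee

### B.1 Additivity of Truncated Cumulants

Write $G_m(x)=g_m(V_m^\top x)$. Recall that $\lambda^2=\mu$, and define the damped norm

$$\|g\|_{(\lambda)}^2=\sum_j\lambda^{2j}\|\Pi_jg\|^2.$$

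Then $\|g\|_{(\lambda)}\le\|g\|$ and $\|\Pi_{\le a}g\|\le M^{11}\|g\|_{(\lambda)}$.

**Lemma 7.** *Let $p_1,\dots,p_n$ be boundedly many polynomials of bounded degree. Suppose $p_i$ depends only on $V_{m_i}^\top x$, where the $m_i$ are distinct. Then $\|\prod_ip_i\|_{(\lambda)}\le C\prod_i\|p_i\|_{(\lambda)}$.*

*Proof.* We may assume that $p_i$ has pure degree $j_i$. Each edge in the product formula contracts through a matrix $V_{m_i}^\top V_{m_{i'}}$ of norm at most $\mu$. A matching with $e$ edges therefore contributes damped norm at most

$$C\lambda^{\sum_ij_i-2e}\mu^e\prod_i\|p_i\|=C\prod_i\|p_i\|_{(\lambda)}.\qquad\square$$

The polynomial $\mathcal B_k$ is homogeneous of weight $k$ when $c_i$ has weight $i$. Suppose $c_i,c_i'$ have degree at most $a$ and norm at most $CM^i$. Hypercontractivity gives $\|\mathcal B_k(c_1,\dots,c_{k-1},0)\|\le CM^k$ and

$$\|\mathcal B_k(c_1,\dots,c_{k-1},0)-\mathcal B_k(c_1',\dots,c_{k-1}',0)\|\le C\sum_{i<k}M^{k-i}\|c_i-c_i'\|.\tag{B.1}$$

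In the same way, $\|\kappa_k[G_m]\|\le C\|G_m\|^k\le C\|G_m\|$.

For $I\subseteq[M]$, put $Z_I=\sum_{m\in I}G_m+\sqrt M\nu$ and

$$\rho_I=\max_{m\in I,\ k\le K,\ j>a}M^{-13k}\lambda^j\|\Pi_j\kappa_k[G_m]\|,\qquad\rho_\emptyset=0.$$

**Lemma 8 (Additivity).** *For all $k\le K$ and $j>a$,*

$$M^{-13k}\lambda^j\Big\|\Pi_j\kappa_k[Z_I]-\sum_{m\in I}\Pi_j\kappa_k[G_m]\Big\|\le CM^{-11}\rho_I.$$

*Proof.* Treat $G_0=\sqrt M\nu$ as an extra task, and let $m$ range over $I\cup\{0\}$. The functions $\kappa_k[G_0]$ are constants. Define

$$b_{m,i}=\mathcal B_i(c_1[G_m],\dots,c_i[G_m]),\qquad t_{m,i}=\Pi_{>a}\kappa_i[G_m],\qquad\bar c_i=\sum_mc_i[G_m].$$

Since $\mathcal B_i(c_1,\dots,c_i)=c_i+\mathcal B_i(c_1,\dots,c_{i-1},0)$, definition (3) gives

$$\mathbb E[G_m^i\mid x]=b_{m,i}+t_{m,i}.$$

Here $t_{0,i}=0$ and $|b_{0,i}|\le CM^i$. For $m\in I$, both terms have norm at most $C$, and $\|t_{m,i}\|_{(\lambda)}\le CM^{13i}\rho_I$.

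Now expand

$$\mathbb E[Z_I^k\mid x]=\sum_{\sum_mk_m=k}\frac{k!}{\prod_mk_m!}\prod_{m:\,k_m>0}(b_{m,k_m}+t_{m,k_m}).$$

The terms with no factor $t$ sum to $\mathcal B_k(\bar c_1,\dots,\bar c_k)$, because the generating functions multiply. The terms $t_{m,k}$ appear once each. Let $R_k$ be the sum of all other terms.

Each term of $R_k$ contains some $t_{m,i}$ with $i<k$. There are at most $M$ choices of $m$. Summed over the ways to distribute the remaining $k-i$ powers, the products of the other factors' norms total at most $CM^{k-i}$. Lemma 7 therefore gives

$$\|R_k\|_{(\lambda)}\le C\sum_{i<k}M^{k-i+1}M^{13i}\rho_I\le CM^{13k-11}\rho_I.$$

Let $D_k=\kappa_k[Z_I]-\sum_m\kappa_k[G_m]$. The expansion shows that

$$D_k=R_k+\mathcal B_k(\bar c_1,\dots,\bar c_{k-1},0)-\mathcal B_k(c_1[Z_I],\dots,c_{k-1}[Z_I],0).$$

Both $\bar c_i$ and $c_i[Z_I]$ have norm at most $CM^i$, and $c_i[Z_I]-\bar c_i=\Pi_{\le a}D_i$. By (B.1),

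$$\|D_k\|_{(\lambda)}\le CM^{13k-11}\rho_I+C\sum_{i<k}M^{k-i+11}\|D_i\|_{(\lambda)}.$$

Induction from $D_1=0$ yields $\|D_k\|_{(\lambda)}\le CM^{13k-11}\rho_I$. Projecting onto degree $j$ proves the lemma. $\square$

### B.2 Finding and Removing One Task

**Lemma 9.** *Let $a<j\le L$. Let $T=\sum_mT_m+E$, where $T_m\in\mathcal V_m^{\otimes j}$, $\max_m\|T_m\|_F=1$ and $\|E\|_F\le CM^{-10}$. With probability at least $1-CM^{-2}$, Step 3 applied to $T$ returns a vector $u$ within $\mu$ of some $\mathcal V_m$ for which $\|T_m\|_F\ge M^{-4}$.*

*Proof.* Let $\xi$ be the Gaussian vector. Let $\sigma_m$ be the operator norm of $T_m$ after contraction and flattening. It is a seminorm of $V_m^\top\xi$. The following hold together with probability at least $1-CM^{-2}$.

1. The contraction of $E$ has norm at most $CM^{-9}$, by its second moment.
2. For all $m$, $\sigma_m\le M\|T_m\|_F$, by the Gaussian tail bound.
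3. We have $\max_m\sigma_m\ge M^{-3}$. Indeed, when $\|T_m\|_F=1$, some entry of its contraction in the basis $V_m$ is Gaussian with variance at least $r^{1-j}$.
4. Any two nonzero $\sigma_m,\sigma_{m'}$ satisfy $|\log(\sigma_m/\sigma_{m'})|\ge M^{-4}$.

For item 4, the density of $(V_m^\top\xi,V_{m'}^\top\xi)$ is at most $C$ times that of $\mathcal N(0,2I_{2r})$. Under the latter law, condition on everything except the length of the first vector. The logarithm of this length has bounded density. So each pair fails with probability at most $CM^{-4}$.

Let $m$ maximize $\sigma_m$. Then $\|T_m\|_F\ge M^{-4}$, and $\sigma_m$ exceeds every other $\sigma_{m'}$ by at least $M^{-7}/2$.

Since $b\ge11s$, the matrix $W=[V_1^{\otimes b},\dots,V_M^{\otimes b}]$ satisfies $\|W^\top W-I\|\le M\mu^b\le M^{-10}$. It is thus within $M^{-10}$ of an isometry. The same holds with $j-1-b$ in place of $b$. Up to these isometries, the flattened matrix is within $CM^{-9}$ of a block diagonal matrix with block norms $\sigma_1,\dots,\sigma_M$.

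Apply the Davis–Kahan theorem to the symmetric dilation. The top left singular vector lies within $CM^{-9}/M^{-7}=CM^{-2}$ of $\mathcal V_m^{\otimes b}$.

Its reshaping $X$ is therefore within $CM^{-2}$, in Frobenius norm, of a matrix with columns in $\mathcal V_m$. That matrix has rank at most $r$, so $\|X\|\ge c$. Finally $u=Xw/\|X\|$ for a unit vector $w$, so $\operatorname{dist}(u,\mathcal V_m)\le CM^{-2}\le\mu$. $\square$

**Lemma 10.** *Suppose $\operatorname{dist}(u,\mathcal V_m)\le\mu$ and $\|G_m\|\ge cM^{-6}\theta$. Then the polynomial added in Step 5 is within $CM^{3-60K}$ of $G_m$.*

*Proof.* Write $N(u)=\sum_{m'}N_{m'}$, with one term per task. For $m'\ne m$ we have $|V_{m'}^\top u|\le2\mu$, so $\|N_{m'}\|\le(2\mu)^{L-2}$. The estimate of $N(u)$ is therefore within $CM^{3-60K}$ of $N_m$.

The columns of $N_m$ lie in $\mathcal V_m$, and its $r$-th singular value is at least $c\|G_m\|$. For $r\ge2$, this follows from (2) and $|V_m^\top u|\ge1/2$. For $r=1$, its square equals $\sum_{i>L}\|\Pi_if_m\|^2\langle u,v_m\rangle^{2(i-3)}$.

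Let $P_m$ project onto $\mathcal V_m$. Wedin's theorem gives

$$\|\hat P-P_m\|\le CM^{3-60K}/\|G_m\|\le\mu.$$

The tensors of $\mathbb E[G_{m'}\mid\hat Px]$ are $\hat P^{\otimes i}\Theta_i(G_{m'})$. For $m'=m$, this function is within $q\|\hat P-P_m\|\,\|G_m\|$ of $G_m$. For $m'\ne m$, it has norm at most $(2\mu)^L$. Summing these errors and the estimation error proves the lemma. $\square$

### B.3 Proof of Proposition 2

If $q\le L$, Phase I suffices. Assume $q>L$, and for now that all estimates have the stated accuracy. We maintain the invariant

$$F-\hat F=\sum_{m\in I}G_m+e,\qquad\|e\|\le C(M-|I|+1)M^{3-60K},$$

where $I$ is the set of tasks not yet removed. It holds after Phase I with $I=[M]$.

**Accuracy of the scores.** The invariant gives $\|e\|\le CM^{4-60K}$. So the $k$-th estimate in Step 1 is within $CM^{k+4-60K}$ of $\Pi_{\le L}\mathbb E[Z_I^k\mid x]$. The Bell terms in (3) have degree at most $aK\le L$. By (B.1) and induction, $\hat\kappa_k$ is within $CM^{k+4-60K}$ of $\Pi_{\le L}\kappa_k[Z_I]$. With Lemma 8, this gives, for $a<j\le L$,

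$$M^{-13k}\lambda^j\Big\|\Pi_j\hat\kappa_k-\sum_{m\in I}\Pi_j\kappa_k[G_m]\Big\|\le CM^{-11}\rho_I+M^{-12}\theta.\tag{B.2}$$

By (A.2), the norm of the sum over $m$ lies between $1/2$ and $M$ times the largest norm of a summand.

Let $\hat\rho$ be the best score in Step 2. If $\rho_I<\theta/(3M)$, then (B.2) gives $\hat\rho<\theta$, and the algorithm stops.

Suppose instead that $\rho_I\ge\theta/(3M)$. The right side of (B.2) is then at most $CM^{-11}\rho_I$. Degrees $j>L$ contribute at most $C\lambda^L=CM^{-30K}$ to the maximum defining $\rho_I$, so that maximum is attained at some $j\le L$. Hence $\hat\rho\ge\rho_I/3$.

**If the algorithm continues.** We are in the second case. For the chosen pair $(k,j)$, some task in $I$ has score at least $\rho_I/(4M)$. After rescaling, (B.2) is the hypothesis of Lemma 9, with $T_m=0$ for $m\notin I$.

The task $m\in I$ given by that lemma has score at least $M^{-4}\rho_I/(4M)$. Since $\|\kappa_k[G_m]\|\le C\|G_m\|$, it satisfies $\|G_m\|\ge cM^{-6}\theta$. Lemma 10 restores the invariant with $I\setminus\{m\}$ in place of $I$.

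**If the algorithm stops.** Either $I$ is empty or $\rho_I\le3\theta$. Since $\ell>aK$, we have $\Pi_\ell\kappa_K[G_m]=\Pi_\ell(G_m^K)$. Also $\lambda^\ell=M^{-12K}$. By (4), every $m\in I$ satisfies

$$c\|G_m\|^K\le3\theta M^{25K}=3M^{-2K}.$$

Hence $\|F-\hat F\|\le C/M$, and $\|f_*-\hat f\|\le CM^{-3/2}\le1/M$.

**Complexity.** Each round estimates $d^{O(L)}$ Hermite coefficients. Each is the mean of a function of $(x,y)$ with second moment $M^{O(K)}$, and accuracy $M^{-60K}d^{-O(L)}$ per coefficient suffices. Since $M\le d^{2s}$, Chebyshev's inequality shows that $d^{O(sK)}$ samples give all estimates in a round with probability at least $1-M^{-2}$. All remaining operations act on arrays of size $d^{O(L)}$. A union bound over the rounds gives failure probability at most $C/M$.

For the SQ version, clipping a function at level $A$ changes its mean by at most its second moment divided by $A$. Thus $A$ and $1/\tau$ of size $d^{O(sK)}$ suffice. $\square$

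### B.4 Proof of Proposition 3

Normalize $\|g\|_K=1$ and put $\Omega=C_F\sqrt{q/K}$. Expanding $(\partial_z+\mathrm i\partial_\xi)^j$ and applying Freud's inequality $j$ times gives

$$\big|\langle\mathbb E\nabla^jg,(z+\mathrm i\xi)^{\otimes j}\rangle\big|\le\Omega^j(|z|+|\xi|)^j.$$

Let $|z|\le4\sqrt L$ and $j>L\ge r$. By (A.1),

$$|\Pi_jg(z)|\le\frac{\Omega^j}{j!}\big(|z|+\sqrt{j+r}\big)^j\le\Big(\frac{6e\Omega}{\sqrt L}\Big)^j\le e^{-2j},$$

provided $C_0$ is large. Since $\Pi_{\le L}g=0$, we obtain

$$|g(z)|\le e^{-L}\quad\text{whenever }|z|^2\le16L.\tag{B.3}$$

Put $n=\ell/2$. The Laguerre polynomial $L_n^{(r/2-1)}(|z|^2/2)$ has pure Hermite degree $\ell$. The zeros of $L_n^{(r/2-1)}$ lie in $(0,4n+r+1)$ [Sze75, §6.31]. So a multiple of this polynomial is

$$\psi(z)=\prod_{i=1}^n(|z|^2-\zeta_i),\qquad0<\zeta_i\le8L.$$

Outside the ball in (B.3) we have $\psi\ge(8L)^n$. Inside it we have $|\psi|\le(16L)^n$. Since $K$ is even and $\mathbb Eg^K=1$,

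$$\mathbb E[g^K\psi]\ge(8L)^n\big(1-e^{-2L}-2^ne^{-2L}\big)\ge\tfrac12(8L)^n.$$

Dividing by $\|\psi\|$ and using $\|g\|\le\|g\|_K$ finishes the proof. $\square$

### B.5 Proof of Theorem 1

For (a), let $K$ be the least even integer with $K\ge\sqrt{C_0q/s}$, where $C_0\ge1$. Then $L=60sK\ge r$ and $KL\ge C_0q$. Proposition 3 gives (4), and $sK=O(\sqrt{sq})$.

For (b), take $K=2$. Write $g_m=\sum_{i>L}\alpha_ih_i$ in normalized Hermite polynomials. All coefficients $\langle h_ih_{i'},h_\ell\rangle$ are nonnegative, and

$$\langle h_i^2,h_\ell\rangle=\binom i{\ell/2}\frac{\sqrt{\ell!}}{(\ell/2)!}\ge1.$$

If the $\alpha_i$ share a sign, then $\langle g_m^2,h_\ell\rangle\ge\|g_m\|^2$, which is (4).

If $q>L$, the same formula shows that $\langle g_m^2,h_\ell\rangle$ is a nonzero quadratic form in the coefficients of the link. It is therefore nonzero outside a null set. Condition (4) is invariant under scaling, which proves the statement for generic links. $\square$

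## Appendix C. Proof of SQ Lower Bounds

### C.1 Periodic Building Blocks

In Sections C.1 and C.2, all constants are absolute. Let $\mathsf T_k$ be the Chebyshev polynomials, and let $\operatorname{av}$ denote the average over $(\mathbb R/2\pi\mathbb Z)^r$.

**Lemma 11.** *There are real trigonometric polynomials $S,\chi_1,\dots,\chi_K$, of degree at most $N$ in each of $r$ variables, such that*

$$|S|\le1,\qquad|\chi_j|\le\Lambda,\qquad\operatorname{av}[\mathsf T_k'(S)\chi_j]=\delta_{jk}\quad(1\le j,k\le K).$$

*One can take $N\le CK^{4/r}\log K$ and $\Lambda=4(2\sqrt N)^r$. For $r=1$, one can take $N=K+1$ and $\Lambda=2$.*

*Proof.* For $r=1$, take $S=\cos\vartheta$ and $\chi_j=\frac2j\sin\vartheta\sin j\vartheta$. The claim follows from $\mathsf T_k'(\cos\vartheta)=k\sin k\vartheta/\sin\vartheta$.

This case also provides linear functionals $\varphi_j$, on polynomials of degree below $K$, with $\varphi_j(\mathsf T_k')=\delta_{jk}$. Their norms are at most $2$ for the supremum norm on $[-1,1]$.

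For general $r$, let $B=\lceil(8K^2)^{1/r}\rceil$. Let $J(\vartheta)$ be the multiple of $\cos^{2N}(\vartheta/2)$ with average one. It satisfies $J\le2\sqrt Ne^{-N\vartheta^2/4}$ on $[-\pi,\pi]$. With $N=\lceil CB^2\log K\rceil$, its mass on $|\vartheta|\ge\pi/(2B)$ is at most $\zeta=1/(32K^2)$.

For $b=0,\dots,B-1$, let $\sigma$ equal $b$ on the arc of length $2\pi/B$ centered at $2\pi b/B$. For $\mathbf b\in\{0,\dots,B-1\}^r$, define

$$S=-1+2\sum_{i=1}^rB^{-i}(\sigma*J)(\vartheta_i),\qquad\psi_{\mathbf b}=\prod_{i=1}^rJ\Big(\vartheta_i-\frac{2\pi b_i}B\Big),\qquad y_{\mathbf b}=-1+2\sum_{i=1}^rb_iB^{-i}.$$

Then $|S|\le1$, and every point of $[-1,1]$ is within $1/(4K^2)$ of some $y_{\mathbf b}$. Under the probability density $\psi_{\mathbf b}$, the mean of $|(\sigma*J)(\vartheta_i)-b_i|$ is at most $2B\zeta$. Hence

$$\operatorname{av}\big[|S-y_{\mathbf b}|\psi_{\mathbf b}\big]\le8\zeta=\frac1{4K^2}.$$

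By Markov's inequality, every polynomial $G$ of degree below $K$ therefore satisfies

$$\max_{\mathbf b}|\operatorname{av}[G(S)\psi_{\mathbf b}]|\ge\tfrac12\|G\|_\infty.$$

By the Hahn–Banach theorem, $\varphi_j(G)=\sum_{\mathbf b}c_{j\mathbf b}\operatorname{av}[G(S)\psi_{\mathbf b}]$ for coefficients with $\sum_{\mathbf b}|c_{j\mathbf b}|\le4$. Take $\chi_j=\sum_{\mathbf b}c_{j\mathbf b}\psi_{\mathbf b}$. $\square$

### C.2 Proof of Proposition 5

Take the functions of Lemma 11. Put $R=r\Lambda(8K)^L$ and $\omega^2=100\log R$. For a trigonometric polynomial $P$, write $P_\omega(z)=P(\omega z)$.

**High frequencies have little low-degree mass.** The Hermite weights of $e^{\mathrm i\langle w,z\rangle}$ follow the Poisson law with mean $|w|^2$. So its projection onto degrees at most $2L$ has norm at most $2^Le^{-|w|^2/4}$. Summing over the Fourier series gives

$$\|\Pi_{\le2L}(P_\omega-\operatorname{av}P)\|\le2^L\|P\|_\infty\sum_{\mathbf n\in\mathbb Z^r\setminus0}R^{-25|\mathbf n|^2}\le R^{-24}\|P\|_\infty.\tag{C.1}$$

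**Polynomial approximation.** Suppose $P$ has degree at most $N$ in each variable. Let $\tilde P$ be the Taylor polynomial of $P_\omega$ of degree $n-1$, where $n=\lceil5e^4KrN^2\omega^2\rceil$. Bernstein's inequality along rays gives

$$|P_\omega(z)-\tilde P(z)|\le\|P\|_\infty\frac{(\omega N\sqrt r\,|z|)^n}{n!}.$$

Therefore

$$\|P_\omega-\tilde P\|_{4K}\le\|P\|_\infty\Big(e\omega N\sqrt{5Kr/n}\Big)^n\le e^{-n}\|P\|_\infty\le R^{-100}\|P\|_\infty.\tag{C.2}$$

Since $\log R\le C(L+r)\log K$, either hypothesis on $q$ ensures $q\ge n+L$.

**Exact correction.** Let $\mathcal P$ be the space of polynomials with Hermite degrees in $[1,L]$, and let $\Pi$ project onto it. Let $\Phi$ be the prescribed form, and choose $\epsilon>0$ with $\|\epsilon\Phi\|_{2K}\le R^{-100}$. Put $\eta=R^{-10}$. For $\mathbf p=(p_1,\dots,p_K)\in\mathcal P^K$ with $\max_j\|p_j\|\le\eta$, define

$$f_{\mathbf p}=\tilde S+\epsilon\Phi+\sum_j\tilde\chi_jp_j.$$

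Its leading form is $\epsilon\Phi$. Write $f_{\mathbf p}=S_\omega+\Delta$, with $\Delta=\sum_j(\chi_j)_\omega p_j+\Delta'$. Hypercontractivity and (C.2) give

$$\|\Delta'\|_{2K}\le R^{-99},\qquad\|\Delta\|_{2K}\le KR\eta.$$

Expand $\mathsf T_k(S_\omega+\Delta)$ in powers of $\Delta$, using $|\mathsf T_k^{(i)}|\le K^{2i}$ on $[-1,1]$.

- The zeroth-order term satisfies $\|\Pi\,\mathsf T_k(S_\omega)\|\le R^{-24}$, by (C.1).
- For unit $p\in\mathcal P$, the product $p_jp$ has degree at most $2L$ and norm at most $3^L\eta$. Applying (C.1) to each $\mathsf T_k'(S)\chi_j$ gives
$$\|\Pi[\mathsf T_k'(S_\omega)\Delta]-p_k\|\le K^3\Lambda3^LR^{-24}\eta+K^2R^{-99}.$$
- The remaining terms have norm at most $\sum_{i\ge2}(K^2\|\Delta\|_{2K})^i/i!\le R^8\eta^2$.

These errors total less than $\eta$. So the continuous map $\mathbf p\mapsto(p_k-\Pi\,\mathsf T_k(f_{\mathbf p}))_{k\le K}$ sends the set $\{\max_j\|p_j\|\le\eta\}$ into itself.

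By Brouwer's theorem it has a fixed point, at which $\Pi\,\mathsf T_k(f_{\mathbf p})=0$ for all $k\le K$. The polynomials $1,\mathsf T_1,\dots,\mathsf T_K$ span all polynomials of degree at most $K$. Hence $f_{\mathbf p}/\epsilon$ is $(K,L)$-superorthogonal with leading form $\Phi$. $\square$

### C.3 Proof of Proposition 6

For independent inputs $x,x'$, the variance equals

$$\mathbb E_{x,x'}\operatorname{Cov}_V\big(\phi(x,f_V(x)),\phi(x',f_V(x'))\big).$$

Let $\Gamma$ be the Gram matrix of $x/\sqrt d$ and $x'/\sqrt d$. Outside an event of probability $e^{-cd}$, we have $\|\Gamma-I_2\|\le1/2$. Fix such a pair.

For one uniform frame $U$, put $(A,B)=(f(U^\top x),f(U^\top x'))$. Let $B'$ be an independent copy of $B$. Each fixed moment of these variables is bounded by a constant.

Set $\Psi=\phi(x,\cdot)\otimes\phi(x',\cdot)$. The covariance is the difference between the means of $\Psi$ on two sums, both normalized by $\sqrt M$. One has $M$ independent copies of $(A,B)$, and the other has $M$ independent copies of $(A,B')$.

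**Smoothing.** The pair $(U^\top x,U^\top x')$ has the law of $\Gamma^{1/2}\sqrt d\,X$, where $X$ is a $2\times r$ corner of a Haar orthogonal matrix. The density of $X$ is proportional to $\det(I_2-XX^\top)^{(d-r-3)/2}$ on $\|X\|<1$ [Eat89, Chapter 7]. So, for large $d$, the density of the pair is bounded below on every fixed ball.

The gradient of $f$ is nonzero somewhere. It follows that the laws of $(A,B)$ and $(A,B')$ both dominate $c\,\psi\otimes\psi$, where $\psi$ is a fixed compactly supported density with finite Fisher information.

Let $W$ be a sum of $M-1$ independent vectors, each with one of these two laws, divided by $\sqrt M$. We may generate each summand by drawing from $\psi\otimes\psi$ with probability $c$, and from a residual law otherwise. Except with probability $e^{-c'M}$, at least $cM/2$ summands are drawn from $\psi\otimes\psi$.

Split these summands into $K+1$ nearly equal groups. By Stam's inequality, a sum of $n$ independent copies has at most $1/n$ times the Fisher information of one copy. So the contribution of each group to $W$ has bounded Fisher information. By Cauchy–Schwarz, the gradient of its density is bounded in $L^1$.

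Place one derivative on each group. This shows that $w\mapsto\mathbb E\Psi(W+w)$ is uniformly within $e^{-c'M}$ of a function whose derivatives up to order $K+1$ are bounded by $C$.

**Swapping.** Replace the summands one at a time, and Taylor expand to order $K$. The two laws have the same marginals, so only mixed moments contribute. Each carries a factor of at most $1/M$. Summing over the $M$ replacements bounds the absolute value of the covariance by

$$C\sum_{i,j\ge1,\ i+j\le K}|\operatorname{Cov}_U(A^i,B^j)|+CM^{-(K-1)/2}.$$

**Averaging over the inputs.** Put $g=f^i-\mathbb Ef^i$ and $\tilde g=f^j-\mathbb Ef^j$, and write $g_U(x)=g(U^\top x)$. By superorthogonality, both functions have only Hermite degrees above $L$. We have

$$\operatorname{Cov}_U(A^i,B^j)=\mathbb E_U[g_U(x)\tilde g_U(x')]-\mathbb E_Ug_U(x)\,\mathbb E_U\tilde g_U(x').$$

For an independent frame $U'$, the squared $L^2(x,x')$ norms of the two terms are

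$$\mathbb E\big[\langle g_U,g_{U'}\rangle\langle\tilde g_U,\tilde g_{U'}\rangle\big]\qquad\text{and}\qquad\mathbb E\langle g_U,g_{U'}\rangle\;\mathbb E\langle\tilde g_U,\tilde g_{U'}\rangle.$$

By (A.2), each is at most $C\,\mathbb E\|U^\top U'\|^{2L+2}\le Cd^{-(L+1)}$. This proves the proposition. $\square$

### C.4 Proof of Theorem 4

For a small absolute constant $c_1$, take

$$K=\lfloor c_1(t/\log t)^{1/4}\rfloor\qquad\text{or}\qquad K=\lfloor c_1\sqrt t/\log^2t\rfloor$$

in the two cases, and put $L=sK$. For large $t$ we have $K\ge2$. In the second case we also have $r\le L$ and $K^{8/r}\le e^8$. So Proposition 5 applies in both cases.

Choose the leading form to satisfy (2). Center and normalize the resulting polynomial, which preserves superorthogonality, and call it $f$.

Draw $V_1,\dots,V_M$ independently and uniformly. With probability $1-o(1)$, all overlaps are at most $d^{-1/3}\le M^{-1/s}$. On this event Assumption 2 holds, and (A.2) gives $\|f_V\|=1+o(1)$.

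Averaging over the noise turns a query on noisy labels into a query on noiseless ones, so we may take $\varsigma=0$. Fix the learner's random seed, and answer each query $\phi$ with $\mathbb E_V\mathbb E_x\phi(x,f_V(x))$. The resulting queries and output $\hat f$ do not depend on $V$. By Proposition 6 and Chebyshev's inequality, all answers are valid except with probability

$$CQ\tau^{-2}d^{-s(K-1)/6}.$$

If $Q/\tau^2<d^{sK/13}$, this probability is $o(1)$.

For an independent copy $V'$, Cauchy–Schwarz and (A.2) give

$$\mathbb E_V\langle\hat f,f_V\rangle^2\le\|\hat f\|^2\big(\mathbb E\langle f_V,f_{V'}\rangle^2\big)^{1/2}\le CMd^{-(L+1)/2}\|\hat f\|^2=o(1)\,\|\hat f\|^2.$$

Thus $\|\hat f-f_V\|>1/2$ with probability $1-o(1)$. Averaging over the seed contradicts the learner's guarantee. Hence $Q/\tau^2\ge d^{sK/13}\ge d^\rho$. $\square$
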